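# Learning Kernel Predictors from a Few Noisy Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning from noisy data, the learner never sees an instance, only independent copies of it corrupted by unknown zero-mean noise. Cesa-Bianchi, Shalev-Shwartz and Shamir (2010) showed that one copy is insufficient and that two suffice for linear regression. They asked for stronger lower bounds for nonlinear kernels.

We answer this question for the squared loss. A dot-product kernel of degree $q$ admits sublinear regret exactly when $2q$ copies are available. For every other dot-product kernel, and every nonconstant radial kernel, no fixed number suffices. We then bound the regret with $k$ copies from above and below in terms of the kernel's spectral tail, with no dependence on the dimension. For the Laplace kernel, for example, the optimal average regret over $T$ rounds is $\Theta((k\min\{k,\log T\})^{-1/4})$ for $2\le k\le T^{1/4}$. Our algorithm estimates kernel values rather than feature vectors, and charges their bias to the $\ell_1$ norm of the dual coefficients. This allows it to use approximations of the kernel that are not positive definite.

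## 1 Introduction

Training data often come from measurements that can be repeated a few times but cannot be made exact. Cesa-Bianchi et al. (2010, 2011) model this by hiding each instance $x$ and revealing copies $x+Z$. Nothing is known about the noise $Z$ except that it has mean zero and bounded variance. The learner is evaluated on the clean instances, against predictors

$$x\mapsto\langle f,\Phi(x)\rangle,\qquad \|f\|\le B,$$

where $\Phi$ is the feature map of a kernel $K$.

Their algorithm builds an unbiased estimate of $\Phi(x)$ from a random number of copies. This number is small on average but unbounded. They also prove that learning from one copy is impossible, and observe that two copies suffice for the linear kernel with the squared loss. They leave open the problem of proving better lower bounds for nonlinear kernels (Cesa-Bianchi et al., 2010, Section 4.3). In this work we determine what can be achieved with at most $k$ copies of each instance.

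From $k$ copies one can estimate any polynomial of degree $k$ in $x$ without bias. This suggests truncating the feature map at degree about $k$ and giving up on the remaining features. Truncation turns out to be suboptimal. With enough examples, $k$ copies give access to features of degree up to about $k^2$, and this is the limit.

The improvement comes from an idea that Livni, Carmon and Globerson (2017) developed for infinite layer networks. Gradient descent keeps its iterate in the form $\sum_i\alpha_i\Phi(x_i)$. It can therefore run on sampled estimates of the numbers $K(x_i,x_t)$, and the effect of their errors is governed by $\|\alpha\|_1$. Nothing in this argument requires the estimates to come from a feature map. We may thus replace $K$ by any polynomial that is close to it entry by entry, even an indefinite one. Such polynomials can have quadratically smaller degree than positive definite ones. Our lower bounds show that the resulting method is optimal for Matérn kernels, and for dot-product kernels whose coefficients have polynomial tails.

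## 2 Problem Setup

Let $\mathcal X$ be the unit ball of $\mathbb R^d$. Let $K$ be a kernel on $\mathcal X$ with $K(x,x)\le1$, feature map $\Phi$ and reproducing kernel Hilbert space $\mathcal H$. Throughout, $B\ge1$ and $T\ge3$.

An adversary fixes examples $(x_t,y_t)\in\mathcal X\times[-1,1]$ for $t\le T$. It also fixes the laws of independent vectors $Z_{t,j}$ with

$$\mathbb E Z_{t,j}=0,\qquad \mathbb E\|Z_{t,j}\|^2\le1 .$$

We call such noise *admissible*. Its laws are unknown to the learner and may depend on the examples. In round $t$ the learner chooses a function $g_t:\mathcal X\to\mathbb R$. It then observes $y_t$ and the copies $x_t+Z_{t,1},\dots,x_t+Z_{t,k}$. Its regret is

$$\mathbb E\sum_{t=1}^T(g_t(x_t)-y_t)^2-\min_{\|f\|\le B}\sum_{t=1}^T(f(x_t)-y_t)^2 .$$

We write $\mathcal R(k,T)$ for the minimax regret divided by $T$. We do not require $g_t\in\mathcal H$. Our algorithm uses this freedom, and our lower bounds hold despite it.

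We study two families of kernels. Each kernel is described by a scalar random variable.

* **Radial kernels.** Here $K(x,x')=\kappa(\|x-x'\|)$ is continuous and positive definite on $\mathbb R^d$, with $\kappa(0)=1$. Bochner's theorem on a line gives $\kappa(r)=\mathbb E\cos(\xi r)$ for a random *frequency* $\xi\ge0$.
* **Dot-product kernels.** Here $K(x,x')=Q(\langle x,x'\rangle)$, where $Q$ is a power series with nonnegative coefficients and $Q(1)=1$. Thus $Q(z)=\mathbb E z^N$ for a random *degree* $N\in\{0,1,\dots\}$.

Finally, we need an estimator for polynomials. A polynomial $p$ of degree at most $n$ has a unique *polar form* $p[u_1,\dots,u_n]$. This is the symmetric function that is affine in each $u_j$ and satisfies $p[u,\dots,u]=p(u)$. If $U$ is a tuple of $n$ independent copies of $x$, then $\mathbb E\,p[U]=p(x)$. For a polynomial $P(x,x')$ of degree at most $n$ in each argument, $P[U;U']$ denotes the polar form in both arguments. A single point in place of a tuple stands for $n$ repetitions of that point.

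## 3 Main Results

We first state the guarantee for Algorithm 1, which applies to any kernel. Its design is explained in Section 5. The letters $c,C$ denote positive absolute constants.

> **Algorithm 1: ENTRYWISE\_GRADIENT**
>
> **Data:** step size $\eta$; a polynomial $P$ of degree at most $n=\lfloor k/2\rfloor$ in each argument.
>
> **For** $t=1,\dots,T$:
> 1. Predict with $g_t(x)=\sum_{i<t}\alpha_iP[U_i;x]$.
> 2. Observe $y_t$. Form two disjoint $n$-tuples $U_t,U'_t$ from the copies of $x_t$.
> 3. Set $E_t=\sum_{i<t}\alpha_iP[U_i;U'_t]$.
> 4. Set $\alpha_t=\eta(y_t-E_t)$ and store $U_t$.

**Theorem 1.** *Let $k\ge2$. Suppose that $|P-K|\le\tau$ on $\mathcal X^2$. Suppose also that $V\ge1$ satisfies $\mathbb E\,P[U;U']^2\le V$ for all independent admissible tuples of copies of any two points of $\mathcal X$. Put*

$$\delta=\sqrt\tau+(BV)^{1/3}T^{-1/6}.$$

*Then $\mathcal R(k,T)\le30B\delta$. If $B\delta\le1/14$, Algorithm 1 with $\eta=B/(\delta T)$ achieves this bound. Otherwise the zero predictor does.*

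The next two theorems hold for all $d\ge1$ and $k\ge2$, and their lower bounds also hold for $k=1$. We write

$$L=\min\{k,\ln T\}.$$

**Theorem 2 (Radial kernels).** *With $\omega=\sqrt{kL}$,*

$$c\min\Big\{1,B\sqrt{\mathbb P[\xi>C\omega]}\Big\}-\frac1T\;\le\;\mathcal R(k,T)\;\le\;CB\Big(\sqrt{\mathbb P[\xi>c\omega]}+2^{-k/2}\Big)+\frac{CB^{4/3}}{T^{1/8}} .$$

**Theorem 3 (Dot-product kernels).** *With $D=\sqrt{kL^3}$ and the convention $e^{-cD/0}=0$,*

$$c\min\Big\{1,B\sqrt{\mathbb P[N>CD]}\Big\}-\frac1T\;\le\;\mathcal R(k,T)\;\le\;CB\sqrt{\mathbb E\,e^{-cD/N}}+\frac{CB^{4/3}}{T^{1/8}} .$$

For a fixed number of copies we identify exactly when the average regret vanishes.

**Theorem 4 (Threshold).** *Fix $d\ge2$, $k\ge1$, $B$, and a nonconstant radial or dot-product kernel. If it is a dot-product kernel and $Q$ is a polynomial of degree at most $k/2$, then $\mathcal R(k,T)\to0$ as $T\to\infty$. In every other case, $\liminf_{T\to\infty}\mathcal R(k,T)>0$.*

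The upper and lower bounds match for many standard kernels.

**Corollary 1.** *Fix $B$ and $\nu>0$. The implied constants below do not depend on $d$.*

1. *For the Matérn kernel of smoothness $\nu$ and unit length scale, all sufficiently large $T$, and $2\le k\le T^{1/(8\nu)}$,*
$$\mathcal R(k,T)=\Theta\big((kL)^{-\nu/2}\big).$$
2. *For a dot-product kernel with $\mathbb P[N>v]=\Theta(v^{-\nu})$ as $v\to\infty$, and the same range of $k$ and $T$,*
$$\mathcal R(k,T)=\Theta\big((kL^3)^{-\nu/4}\big).$$
3. *Fix a sufficiently small $\epsilon>0$, and let $T\ge T_0(\epsilon,B)$. For the Gaussian kernel $e^{-\|x-x'\|^2/(2s^2)}$ with $s\le1$, the least $k$ for which $\mathcal R(k,T)\le\epsilon$ is*
$$\Theta\Big(\frac1s+\frac1{s^2\ln T}\Big).$$
4. *For the Gaussian kernel with fixed $s$, the lower and upper limits of $\mathcal R(k,T)$ as $T\to\infty$ are both $e^{-\Theta(k\log k)}$ as $k\to\infty$.*

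The Laplace kernel is item 1 with $\nu=1/2$. Item 2 covers

$$Q_0(z)=1-\frac{\arccos z}{\pi},\qquad Q_1(z)=\frac{\sqrt{1-z^2}+(\pi-\arccos z)z}{\pi},$$

with $\nu=1/2$ and $\nu=3/2$ respectively. On the unit sphere these are the kernels of infinite layers of threshold units and of ReLU units (Cho & Saul, 2009).

The same bounds hold for the excess risk with $T$ IID examples. The upper bounds transfer by averaging the $g_t$, and all our lower bounds use IID data.

## 4 Related Work

The model and the question are due to Cesa-Bianchi et al. (2010, 2011), who also estimate monomials by multiplying independent copies. With an unbounded random number of copies, they obtain $O(\sqrt T)$ regret for analytic convex losses. Their result covers Gaussian kernels, and dot-product kernels whose series converges beyond the second moment of a noisy instance. They remark that the number of copies can be capped at the cost of some bias. Our results show that this cost is unavoidable and quantify it. The sufficiency of $2q$ copies for degree $q$ is implicit in their construction. Its necessity for $q>1$ is, to our knowledge, new.

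Livni et al. (2017) consider clean instances and a kernel that can only be sampled. They point out that, for nonlinear embeddings, this differs from noise in the data. From their work we take gradient descent on an implicit iterate, driven by estimated scalar products and analyzed through the $\ell_1$ norm of its coefficients. Their estimates are unbiased and can be made accurate by further sampling. Ours are biased and cannot be refined, so the analysis differs. The underlying regret inequality is standard (Cesa-Bianchi et al., 1996; Zinkevich, 2003).

A related line of work estimates a distribution of coin biases from $k$ tosses of each of $T$ coins. Tian et al. (2017) and Vinayak et al. (2019) obtain the Wasserstein rates $1/k$ and $1/\sqrt{k\log T}$ in their respective regimes. The scale $\omega$ in Theorem 2 is the reciprocal of these rates, and our lower bounds adapt their moment matching arguments. Their upper bounds concern one-dimensional mixtures, whereas ours hold for individual sequences in any dimension. Exact thresholds on the number of observations per example are also known for identifying finite mixtures (Rabani et al., 2014). For linear prediction with a budget on observed attributes, see the algorithms of Hazan & Koren (2012) and the limits on precision proved by Bullins et al. (2016).

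The approximation of $z^N$ by a polynomial of degree about $\sqrt N$ is due to Newman & Rivlin (1976). We use the random walk proof presented by Sachdeva & Vishnoi (2014). Entrywise polynomial approximation of kernels also appears in fast algorithms for density estimation (Aggarwal & Alman, 2022).

## 5 Algorithm

Let $r_t=y_t-g_t(x_t)$ be the true residual in round $t$. Algorithm 1 imitates the sequence

$$f_1=0,\qquad f_{t+1}=f_t+\eta r_t\Phi(x_t).$$

The learner knows neither $r_t$ nor $x_t$. It therefore cannot represent $f_t$, compute its norm, or project it. Its prediction differs from that of $f_t$ by

$$g_t(x_t)-f_t(x_t)=\eta\sum_{i<t}r_i\,(P-K)(x_i,x_t)+M_t,\tag{1}$$

where

$$M_t=\sum_{i<t}\big(\alpha_iP[U_i;x_t]-\eta r_iP(x_i,x_t)\big).$$

The first term of Eq. 1 is at most $\tau$ times the $\ell_1$ norm of the coefficients $\eta r_i$. This is why entrywise approximation suffices. The second term is a sum of martingale differences, and a small step size suppresses it.

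Livni et al. (2017) keep the $\ell_1$ norm small by shrinking the iterate whenever the estimated prediction is large. Our $E_t$ is too noisy for such a test, and the actual coefficients $\alpha_i$ may have a large $\ell_1$ norm. However, the bias in Eq. 1 involves only their conditional means $\eta r_i$. These are controlled by the learner's own cumulative loss.

It matters that $P$ may be indefinite. Consider $Q_0$, and let $p$ be a polynomial of degree $n$ with nonnegative coefficients. Comparing monomial by monomial gives

$$p(1)-p\big(1-\tfrac1{50n}\big)\le\tfrac1{25}\Big(p(1)-p\big(1-\tfrac1n\big)\Big).$$

Since $\sqrt{2z}\le\arccos(1-z)\le\frac\pi2\sqrt z$ on $[0,1]$, this forces $\max_{[-1,1]}|p-Q_0|\ge c/\sqrt n$. The polynomial of Lemma 4 below has error $O(1/n)$ once $\ln T\ge n$.

Both of our choices of $P$ are polynomials in $\langle x,x\rangle$, $\langle x,x'\rangle$ and $\langle x',x'\rangle$. Their polar forms are weighted sums over matchings among the $2n$ copies. Given the coefficients of $P$ and the Gram matrix of the copies, dynamic programming over subsets evaluates these sums in time $2^{O(k)}$. The algorithm thus runs in polynomial time when $k=O(\log T)$.

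### 5.1 Analysis

We first bound the martingale term. The proof is in Appendix B.1.

**Lemma 1.** *In the setting of Theorem 1, let $A=\eta T$ and $S=\frac1T\,\mathbb E\sum_tr_t^2$. If $6A^2V\le T$, then $S$ is finite, and for every $t$,*

$$\mathbb E M_t^2\le\frac{6A^2V}{T}\,(1+A^2VS).$$

**Proof of Theorem 1.** The zero predictor has average regret at most $1$, so assume $B\delta\le1/14$. Then $A=B/\delta\ge1$. Put $\gamma=A^2V/\sqrt T$. The definition of $\delta$ gives

$$B^2/A=B\delta,\qquad \tau A\le B\delta,\qquad \eta\le\gamma\le B\delta .$$

In particular Lemma 1 applies, and yields $\mathbb E M_t^2\le6\gamma^2(1+S)$.

Let $f^*$ be the best comparator. Expanding $\|f_{t+1}-f^*\|^2$ and summing over $t$ gives

$$\sum_t2r_t\big(f^*(x_t)-f_t(x_t)\big)\le\frac{B^2}\eta+\eta\sum_tr_t^2 .$$

By convexity, $r_t^2-(y_t-f^*(x_t))^2\le2r_t(f^*(x_t)-g_t(x_t))$. We substitute Eq. 1 into this bound and sum over $t$. The bias terms contribute at most

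$$2\tau\eta\sum_t\sum_{i<t}|r_i||r_t|\le\tau\eta\Big(\sum_t|r_t|\Big)^2\le\tau A\sum_tr_t^2 .$$

By Cauchy–Schwarz, the martingale terms contribute in expectation at most

$$2\sum_t\mathbb E|r_tM_t|\le2T\sqrt{6\gamma^2S(1+S)}\le5\gamma T(1+S).$$

The average regret $\bar R$ therefore satisfies

$$\bar R\le\frac{B^2}A+(\tau A+6\gamma)(1+S)\le B\delta+7B\delta(1+S).$$

The comparator's loss is at most that of the zero function, so $S\le1+\bar R$. If $\bar R\ge0$, we obtain $\bar R\le15B\delta+\bar R/2$, as required. ∎

To apply Theorem 1 we need polynomials with small $\tau$ and small $V$. The next lemma bounds $V$ by the growth of $P$ in complex directions. Let $G(\rho)$ be the supremum of $|P(x+\zeta v,x'+\zeta'v')|$ over $x,x'\in\mathcal X$, real unit vectors $v,v'$, and complex numbers with $|\zeta|,|\zeta'|\le\rho$. The proof is in Appendix A.

**Lemma 2.** *For independent admissible $n$-tuples $U,U'$,*

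$$\mathbb E\,P[U;U']^2\le6\max_{0\le j\le n}2^{-j}\,G\big(2\sqrt{j/n}\big)^2 .$$

Put $\ell=\min\{n,\ln T\}$. The following two lemmas are proved in Appendices B.2 and B.3. In both, $P$ has degree at most $n$ in each argument.

**Lemma 3.** *For a radial kernel and $u=\sqrt{n\ell}/40$, there is a polynomial $P$ for which one can take $V=24T^{1/8}$ and*

$$\tau=\mathbb P[\xi>u]+\frac{\mathbb E\big[(2\xi)^{n+1}\mathbf 1_{\xi\le u}\big]}{(n+1)!}\le\mathbb P[\xi>u]+2^{-k}.$$

**Lemma 4.** *For a dot-product kernel and $u=n^{1/4}\ell^{3/4}/64$, there is a polynomial $P$ for which one can take $V=6T^{1/8}$ and $\tau=2\,\mathbb E\,e^{-u^2/(2N)}$.*

**Proof of the upper bounds in Theorems 2 and 3.** For $k\ge2$ we have $n\ge k/3$ and $\ell\ge L/3$. Hence $u\ge c\omega$ in Lemma 3, and $u^2\ge cD$ in Lemma 4. In both cases $V^{1/3}T^{-1/6}\le3T^{-1/8}$. The bounds now follow from Theorem 1. ∎

## 6 Lower Bounds

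We hide the labels in a signed measure whose low moments vanish. The instances lie on the line through the first basis vector $e_1$. For a signed measure $\mu$, let $\|\mu\|$ denote the total mass of $|\mu|$. The next lemma is proved in Appendix B.4.

**Lemma 5.** *Let $\mu$ be a signed measure on $[-\Delta,\Delta]$, with $\Delta\le1$ and $\|\mu\|\le4$, that annihilates all polynomials of degree at most $m$. Assume that either $m\ge k$, or both $m\ge2\ln T$ and $\Delta^2\le m/(e^3k)$.*

*Let $z_0\in\mathbb R$ and $h\in\mathcal H$, and write $x(z)=(z_0+z)e_1$. Suppose that $x(z)\in\mathcal X$ and $|h(x(z))|\le1$ on the support of $\mu$, and that $\int h(x(z))\,d\mu\ge b>0$. Then*

$$\mathcal R(k,T)\ge\frac b4\min\Big\{\frac b4,\frac B{\|h\|}\Big\}-\frac1T .$$

We choose $h$ using two facts from Aronszajn (1950). First, suppose that $K_1$ and $K-pK_1$ are positive definite, with $p>0$ and $K_1(x_0,x_0)=1$. Then $K_1(x_0,\cdot)$ belongs to $\mathcal H$ and has norm at most $p^{-1/2}$. Second, a function in the space of a restriction of $K$ extends to an element of $\mathcal H$ with the same norm.

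For the next two proofs, set

$$m=\min\{k,\lceil2\ln T\rceil\}\le3L,\qquad \Delta=\sqrt{m/(e^3k)} .$$

Let $\theta$ be uniform on $[-\pi,\pi]$. Let $F_m(\theta)=\sum_{|j|<m}(1-|j|/m)e^{\mathrm ij\theta}$ be the Fejér kernel, and let $\Lambda=2F_{2m}-F_m$ be the de la Vallée Poussin kernel. Then $\mathbb E|\Lambda(\theta)|\le3$ and $|\Lambda|\le3m$. Moreover, $\mathbb E[\Lambda(\theta)\phi(\theta)]=\phi(0)$ for every trigonometric polynomial $\phi$ of degree at most $m$.

**Proof of the lower bound in Theorem 2.** Take $z_0=0$. Let $\lambda$ be uniform on $[\Delta/2,\Delta]$ and independent of $\theta$. Define $\mu$ by

$$\int\phi\,d\mu=\phi(0)-\mathbb E[\Lambda(\theta)\phi(\lambda\sin\theta)].$$

Then $\|\mu\|\le4$, and $\mu$ annihilates polynomials of degree at most $m$.

Put $v=576m/\Delta\le C\omega$ and $p=\mathbb P[\xi>v]$. If $p=0$ there is nothing to prove, since $\mathcal R\ge0$. Otherwise, the two facts above give an $h$ with $\|h\|\le p^{-1/2}$ and

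$$h(ze_1)=\mathbb E[\cos(\xi z)\mid\xi>v].$$

Fix $\xi>v$. Integration over $\lambda$ gives $|\mathbb E_\lambda\cos(\xi\lambda\sin\theta)|\le4/(\xi\Delta|\sin\theta|)$. The event $|\sin\theta|\le1/(12m)$ has probability at most $1/(12m)$. Splitting on this event,

$$\big|\mathbb E[\Lambda(\theta)\cos(\xi\lambda\sin\theta)]\big|\le\frac{3m}{12m}+3\cdot\frac{48m}{\xi\Delta}\le\frac12 .$$

Since $h(0)=1$, Lemma 5 applies with $b=1/2$. ∎

**Proof of the lower bound in Theorem 3.** Take $z_0=1$, and define $\mu$ by

$$\int\phi\,d\mu=\phi(0)-\mathbb E\big[\Lambda(\theta)\,\phi\big(-\Delta\sin^2(\theta/2)\big)\big].$$

Again $\|\mu\|\le4$. Since $\sin^2(\theta/2)$ has trigonometric degree one, $\mu$ annihilates polynomials of degree at most $m$.

Put $v=36m^2/\Delta\le CD$. As before, we may assume that $p=\mathbb P[N>v]$ is positive. The function $h(x)=\mathbb E[\langle x,e_1\rangle^N\mid N>v]$ has norm at most $p^{-1/2}$, and $h(e_1)=1$. Using $|\sin(\theta/2)|\ge|\theta|/\pi$,

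$$\Big|\mathbb E\big[\Lambda(\theta)\,h\big((1-\Delta\sin^2(\theta/2))e_1\big)\big]\Big|\le3m\,\mathbb E\,e^{-v\Delta\theta^2/\pi^2}\le\frac{3m}{\sqrt{v\Delta}}=\frac12 .$$

Lemma 5 applies with $b=1/2$. ∎

**Proof of Theorem 4.** We distinguish four cases.

*Radial kernels.* Let $M>k$ be even, and let

$$\mu=(-1)^{M/2}2^{-M}\sum_{j=0}^M(-1)^j\binom Mj\delta_{1-2j/M},$$

where $\delta_z$ is the point mass at $z$. This finite difference annihilates polynomials of degree less than $M$. It has $\|\mu\|=1$ and $\int\cos(\xi z)\,d\mu=\sin^M(\xi/M)$. Lemma 5 with $z_0=0$, $\Delta=1$ and $h=K(0,\cdot)$ gives

$$\mathcal R(k,T)\ge\tfrac1{16}\big(\mathbb E\sin^M(\xi/M)\big)^2-\tfrac1T .\tag{2}$$

As $K$ is nonconstant, $\mathbb P[0<\xi<M]>0$ for some such $M$. The expectation in Eq. 2 is then positive.

*$Q$ is not a polynomial.* Then $N$ is unbounded. Since $D\le k^2$, Theorem 3 gives a positive lower limit.

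*$Q$ has degree $q$ and $k\ge2q$.* Apply Theorem 1 with $P=K$ and $\tau=0$. Lemma 2 supplies a finite $V$ that does not depend on $T$.

*$Q$ has degree $q$ and $k<2q$.* We use the instances $x=\frac12(\cos\theta,\sin\theta,0,\dots,0)$. The space $\mathcal H$ contains every homogeneous polynomial of degree $q$. In particular it contains a function $h$ that equals $\cos q\theta$ on this circle. Fix $a>0$ with $5a\le\min\{1,B/\|h\|\}$, and put $f_+=3ah$ and $f_-=5ah$.

Define two distributions, indexed by $\pm$. Draw $\theta$ with density $1\pm\frac12\cos2q\theta$ relative to the uniform law, and then draw $y\in\{-1,1\}$ with mean $f_\pm(x)$. Each copy is $(\cos\varphi,\sin\varphi,0,\dots,0)$, where $\varphi$ has density $1+\cos(\varphi-\theta)$ relative to the uniform law. Its mean is $x$ and its variance is $3/4$, so the noise is admissible.

Under either distribution, the joint density of $(\theta,y)$ is

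$$\tfrac12\big(1+\tfrac{15}4ay\cos q\theta\big)+\text{terms of frequencies }2q\text{ and }3q .$$

The likelihood of $k$ copies is a trigonometric polynomial in $\theta$ of degree at most $k<2q$. Hence the observations have the same law under both distributions.

Now choose the sign uniformly and draw the examples IID. The excess risk of any $g$ over $f_\pm$ is $\mathbb E_\pm(g-f_\pm)^2$. Both densities of $\theta$ are at least $1/2$. The average of the two excess risks is therefore at least

$$\tfrac14\,\mathbb E_{\rm unif}\big[(g-f_+)^2+(g-f_-)^2\big]\ge\tfrac18\,\mathbb E_{\rm unif}(f_+-f_-)^2=\frac{a^2}4 .$$

Thus $\mathcal R(k,T)\ge a^2/4$ for every $T$. ∎

**Proof of Corollary 1.** For item 1, $\xi$ has density proportional to $(1+\xi^2)^{-\nu-1/2}$, so $\mathbb P[\xi>u]=\Theta(u^{-2\nu})$. For item 2, let $Y$ be an independent standard exponential variable. Then

$$\mathbb E\,e^{-cD/N}=\mathbb P[N>cD/Y]=O(D^{-\nu}).$$

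In both items the claimed rate is at least $k^{-\nu}\ge T^{-1/8}$. For large $T$ it therefore absorbs the remaining terms of Theorems 2 and 3.

For the Gaussian kernel, $s\xi$ is the absolute value of a standard normal variable. By Theorem 2, the condition $kL\ge c'/s^2$ is necessary for $\mathcal R\le\epsilon$, and $kL\ge C'/s^2$ is sufficient. Here $c'$ and $C'$ depend only on $\epsilon$ and $B$. Solving for $k$ gives item 3.

For item 4, use Eq. 2 with $M\in\{k+1,k+2\}$ and

$$\mathbb E\sin^M(\xi/M)\ge\mathbb P[1\le\xi\le2]\,(2M)^{-M}.$$

In the other direction, once $\ln T\ge n$, Lemma 3 gives $\tau\le2e^{-cs^2n^2}+(C/(s\sqrt n))^{n+1}$. Theorem 1 completes the proof. ∎

## 7 Discussion

We have shown how a cap on the number of noisy copies limits kernel regression. With enough examples, $k$ copies resolve frequencies up to order $k$ and degrees up to order $k^2$. For kernels with polynomial spectral tails, the remaining regret is proportional to the square root of the mass beyond that point. Our method attains this limit by estimating scalar products directly, without a feature map for the approximating polynomial.

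Several questions remain. We have not optimized the $T^{-1/8}$ term, which restricts the range of $k$ in Corollary 1. Our upper bounds are stated for an oblivious adversary, and use predictors that may lie outside the comparison class. It would be interesting to know whether the same rates hold without these two conditions. It is also open whether they can be reached in polynomial time when $k$ is much larger than $\log T$.

## Appendix A: Estimation Variance Bound

**Proof of Lemma 2.** Write $U=(x+Z_a)_{a\le n}$ and $U'=(x'+Z'_a)_{a\le n}$. Let $H_{ij}$ be the derivative of $P$ at $(x,x')$ of order $i$ in $x$ and order $j$ in $x'$, divided by $i!\,j!$. It is a multilinear form, symmetric within each of its two groups of arguments. We have

$$P[U;U']=\sum_{i,j=0}^n\binom ni^{-1}\binom nj^{-1}\sum_{|I|=i,\;|J|=j}H_{ij}(Z_I;Z'_J).$$

Indeed, the right side is symmetric and multi-affine in each tuple, and on constant tuples it reduces to Taylor's formula.

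The noise vectors are independent and centered, so terms with different $(I,J)$ are orthogonal. Also $\mathbb E\,H_{ij}(Z_I;Z'_J)^2\le\|H_{ij}\|^2$, where the norm is the supremum over unit vectors. Thus

$$\mathbb E\,P[U;U']^2\le\sum_{i,j=0}^n\frac{\|H_{ij}\|^2}{\binom ni\binom nj}.$$

A theorem of Banach (1938) states that a symmetric multilinear form on a Euclidean space attains its norm with all arguments equal. We apply it to each group in turn. It follows that $\|H_{ij}\|$ is the largest modulus, over unit vectors $v,v'$, of the coefficient of $\zeta^i\zeta'^j$ in $P(x+\zeta v,x'+\zeta'v')$.

Put $\rho_j=2\sqrt{j/n}$, with the convention $0^0=1$. Cauchy's estimate gives $\|H_{ij}\|\le G(\rho_{\max\{i,j\}})/(\rho_i^i\rho_j^j)$. The inequality $\binom nj\ge(n/j)^j$ gives $\rho_j^{2j}\binom nj\ge4^j$. Consequently,

$$\mathbb E\,P[U;U']^2\le\sum_{i,j}4^{-i-j}G(\rho_{\max\{i,j\}})^2\le\frac83\sum_j4^{-j}G(\rho_j)^2\le6\max_j2^{-j}G(\rho_j)^2 .\qquad∎$$

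## Appendix B: Proofs of Lemmas

### B.1 Proof of Lemma 1

Condition on the history before round $i$. Then $r_i$ is determined, and $\alpha_i$ has mean $\eta r_i$ by multi-affinity. Moreover, $\alpha_i$ depends only on this history and on $U'_i$. For $i<t$ it is therefore independent of the pair $(U_i,U'_t)$.

Define

$$M'_t=\sum_{i<t}\big(\alpha_iP[U_i;U'_t]-\eta r_iP[x_i;U'_t]\big).$$

The tuple $U'_t$ is independent of all earlier rounds. Conditionally on it, the summands of $M'_t$ are martingale differences. Hence

$$\mathbb E(M'_t)^2\le\sum_{i<t}\mathbb E\big[\alpha_i^2P[U_i;U'_t]^2\big]\le V\sum_{i<t}\mathbb E\alpha_i^2 .\tag{3}$$

Zero noise is admissible, so the same bound holds for $\mathbb E M_t^2$.

Next, $E_t=M'_t+\eta\sum_{i<t}r_iP[x_i;U'_t]$. By Cauchy–Schwarz and the independence of $U'_t$ from the past, the last term has second moment at most $\eta^2TV\sum_{i<t}\mathbb E r_i^2$. Therefore

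$$\mathbb E\alpha_t^2\le3\eta^2\Big(1+V\sum_{i<t}\mathbb E\alpha_i^2+\eta^2TV\sum_{i<t}\mathbb E r_i^2\Big).$$

Jensen's inequality gives $\eta^2\mathbb E r_i^2\le\mathbb E\alpha_i^2$, so all these moments are finite by induction. Let $W=\sum_t\mathbb E\alpha_t^2$. Summing over $t$,

$$W\le\frac{3A^2}T\big(1+VW+A^2VS\big).$$

Since $3A^2V/T\le1/2$, we get $W\le\frac{6A^2}T(1+A^2VS)$. The lemma follows from Eq. 3, applied to $M_t$. ∎

### B.2 Proof of Lemma 3

Take

$$P(x,x')=\sum_{0\le2j\le n}\frac{(-1)^j\,\mathbb E[\xi^{2j}\mathbf 1_{\xi\le u}]}{(2j)!}\,\|x-x'\|^{2j}.$$

The stated value of $\tau$ follows from Taylor's theorem for the cosine and $\|x-x'\|\le2$. Since $u\le n/40$, its second term is at most $(2e/40)^{n+1}\le2^{-k}$.

To bound $G(\rho)$ for $\rho\le2$, write

$$x-x'+\zeta v-\zeta'v'=a+\mathrm ib$$

with real vectors $a,b$. Then $\|b\|\le2\rho$ and $\|a\|^2+\|b\|^2\le36$. At this point the polynomial $\|x-x'\|^2$ takes the value

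$$w=\|a\|^2-\|b\|^2+2\mathrm i\langle a,b\rangle .$$

We have $|w|\le\|a\|^2+\|b\|^2$, and hence

$$(\operatorname{Im}\sqrt w)^2=\tfrac12(|w|-\operatorname{Re}w)\le\|b\|^2 .$$

Thus $|\cos(\xi\sqrt w)|\le e^{2u\rho}$ for $\xi\le u$. Truncating the cosine series at degree $n$ changes its value by at most

$$\sum_{j>n}\frac{(6u)^j}{j!}\le\sum_{j>n}\Big(\frac{6e}{40}\Big)^j\le1 .$$

It follows that $G(\rho)\le2e^{2u\rho}$, and so

$$G\big(2\sqrt{j/n}\big)^2\le4e^{\sqrt{j\ell}/5}\le4e^{(j+\ell)/10}.$$

Lemma 2 bounds the second moment by $24e^{\ell/10}\le24T^{1/8}$. ∎

### B.3 Proof of Lemma 4

Let $\mathsf T_j$ be the Chebyshev polynomials. Let $J$ be the absolute value of a sum of $N$ independent uniform signs. Since $\cos^N\theta=\mathbb E[\cos J\theta\mid N]$, we have $Q(z)=\mathbb E\,\mathsf T_J(z)$ on $[-1,1]$. Take

$$P(x,x')=\mathbb E\big[\mathsf T_J(\langle x,x'\rangle)\mathbf 1_{J\le u}\big].$$

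Its degree in each argument is at most $u\le n$. By Hoeffding's inequality,

$$|P-K|\le\mathbb P[J>u]\le2\,\mathbb E\,e^{-u^2/(2N)}.$$

For $\rho\le2$, the bilinear product $z=\langle x+\zeta v,x'+\zeta'v'\rangle$ lies within distance $2\rho+\rho^2\le4\rho$ of $[-1,1]$. Write $z=\cos(a+\mathrm ib)$ with $a,b$ real. Then

$$\cosh b=\tfrac12(|z-1|+|z+1|)\le1+4\rho ,$$

so $|b|\le\sqrt{8\rho}$. Since $|\mathsf T_j(z)|\le e^{j|b|}$, we obtain $G(\rho)\le e^{u\sqrt{8\rho}}$. Therefore

$$G\big(2\sqrt{j/n}\big)^2\le e^{\ell^{3/4}j^{1/4}/8}\le e^{(\ell+j)/8}.$$

Lemma 2 bounds the second moment by $6e^{\ell/8}\le6T^{1/8}$. ∎

### B.4 Proof of Lemma 5

Draw a uniform sign $\sigma$ once. In each round, draw $z$ from $|\mu|/\|\mu\|$. Use the instance $x(z)$ and the label $y=\sigma\frac{d\mu}{d|\mu|}(z)\in\{-1,1\}$. The copies are $(z_0+\varepsilon_j)e_1$, where the $\varepsilon_j\in\{-1,1\}$ are independent given $z$ and have mean $z$. This noise is admissible. It suffices to bound the expected regret on this random instance.

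The probabilities of an observation $(y,\varepsilon)$ under $\sigma=1$ and $\sigma=-1$ differ by

$$\frac{y\,2^{-k}}{\|\mu\|}\int\prod_{j=1}^k(1+\varepsilon_jz)\,d\mu=y\,2^{-k}\sum_{I\subseteq[k]}\mu_{|I|}\prod_{j\in I}\varepsilon_j,\qquad \mu_j=\frac1{\|\mu\|}\int z^j\,d\mu .$$

Here $\mu_j=0$ for $j\le m$, and $|\mu_j|\le\Delta^j$ for all $j$. By Cauchy–Schwarz and Parseval's identity, the total variation distance in one round is at most

$$\Big(\sum_{m<j\le k}\binom kj\Delta^{2j}\Big)^{1/2}.$$

If $m\ge k$, this is zero. Otherwise each summand is at most $(ek\Delta^2/j)^j\le e^{-2j}$, and the distance is at most $e^{-m}/2\le1/(2T^2)$. In either case, the laws of the entire history under the two signs are within total variation distance $1/(2T)$.

Clipping $g_t$ to $[-1,1]$ cannot increase its loss, so assume $|g_t|\le1$. The quantity $\int g_t(x(z))\,d\mu/\|\mu\|$ then lies in $[-1,1]$. It depends only on the history and the learner's randomness. Hence

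$$\mathbb E(g_t(x_t)-y_t)^2\ge1-2\,\mathbb E\Big[\frac\sigma{\|\mu\|}\int g_t(x(z))\,d\mu\Big]\ge1-\frac1T .$$

Finally, let $a=\min\{b/4,B/\|h\|\}$. The comparator $\sigma ah$ has norm at most $B$. Its expected loss in each round is at most

$$1-\frac{2ab}{\|\mu\|}+a^2\le1-\frac{ab}2+a^2\le1-\frac{ab}4 .$$

Subtracting the two bounds proves the lemma. ∎
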